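# WHEN DOES A GRAPH POSTERIOR FIND THE KL-BEST-FITTING GRAPHS? A SHARP BOUNDARY FOR RANDOM FOURIER PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With unlimited pretraining and capacity, a causal discovery foundation model reproduces the graph posterior of its simulator. Recent work proves that this posterior concentrates on the KL-best-fitting graphs when the simulator's density family is compact, and truncates the simulator accordingly. We determine exactly when truncation can be dropped for random Fourier mechanisms with Gaussian noise and a fixed number of features. Concentration holds for every data distribution with a bounded density and finite moments if and only if the kernel is infinitely differentiable. With at least three features, every Matérn prior fails at arbitrarily small misspecification. In a bivariate example, the true DAG is the unique KL-best-fitting graph and every large truncation recovers it, yet the untruncated posterior converges exponentially to its reverse. For one Matérn feature per node, we compute the exact graph score that replaces KL divergence.

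## 1 INTRODUCTION

Causal discovery foundation models are trained on simulated graphs and datasets, then applied to data that the simulator did not generate (Lorch et al., 2022). The paper *What Do Causal Discovery Foundation Models Learn?*, cited below as [S], identifies their statistical target. Pretraining learns the graph posterior, and this posterior concentrates on the set $\mathcal E_0$ of graphs that best fit the data in KL divergence [S, Theorems 3.3 and 3.7]. The main hypothesis is Hellinger compactness of each graph's density family. With this hypothesis in view, [S] truncates its simulator, including the frequencies of its random Fourier mechanisms.

Two lines of research bear on whether such a hypothesis is needed. One gives sufficient conditions for concentration under misspecification. The other proves failure for hypothesis classes constructed for that purpose. Neither locates the boundary for a smooth finite-dimensional mechanism family with its usual priors. Can truncation be omitted there? Is slight misspecification harmless? If the posterior leaves $\mathcal E_0$, what does it optimize instead?

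We answer these questions for random Fourier mechanisms with Gaussian noise, and for data with a bounded density and finite moments. Sinusoids of exponentially large frequency act as a random code on the observed parent values. They can therefore memorize residuals, and the smoothness of the kernel sets the prior cost of doing so.

We make three contributions. **(1)** Concentration on $\mathcal E_0$ holds for all such data exactly when the kernel is $C^\infty$. **(2)** With at least three features, Matérn priors give a root cause a parent at arbitrarily small misspecification, although $\mathcal E_0$ orients every true edge correctly. **(3)** For one Matérn feature per node, we compute the limiting log marginal likelihood of every DAG.

## 2 RELATED WORK

**Concentration under misspecification.** Sufficient conditions go back to Berk (1966). They include the testing conditions of Kleijn & van der Vaart (2006), the sieve conditions of Shalizi (2009), and the summability condition of De Blasi & Walker (2013) used in [S]. Our positive results use the sieve method (Barron et al., 1999). The main additions are the matching converse and the exact limit beyond it.

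**Bayesian inconsistency.** The closest precedent is Grünwald & Langford (2007). They construct countably many independently erring classifiers that defeat a slowly decaying prior, and note that small noise defeats any polynomial decay. We borrow their comparison of a chance fit with its prior cost. Zhu & Srebro (2025) obtain the exact worst-case error of the associated description-length rule. These lower bounds choose the hypothesis class, whereas ours must work inside a prescribed finite-dimensional family. Grünwald & van Ommen (2017) demonstrate failure empirically in heteroscedastic regression. Bariletto et al. (2025), using an oscillating cosine model, argue that parametric inconsistency is implausible under correct specification. Our example shows that this does not extend to slight misspecification.

**Misspecified causal discovery.** Chaudhuri et al. (2025) prove consistent DAG selection with a linear Laplace working model. Schultheiss & Bühlmann (2023) show that the population Gaussian score can prefer a wrong direction. In our example the population score prefers the right direction, and the posterior does not follow it.

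**Fourier features and coding.** Random Fourier features are due to Rahimi & Recht (2007), and the ability of sinusoids to shatter large sets is classical (Vapnik, 1995). We quantify that ability with the covering method of rate–distortion theory (Shannon, 1959). Our matching upper bound uses fractional moments, as in Gallager (1965) and Walker (2004).

## 3 A SHARP BOUNDARY FOR RANDOM FOURIER PRIORS

### 3.1 Framework and Target

Fix $d\ge2$ variables, $J\ge1$ features, an interval $I=[\sigma_-,\sigma_+]$ with $0<\sigma_-<1<\sigma_+$, and a probability law $\lambda$ on $(0,\infty)$. The prior $\Pi$ gives every DAG positive probability. Given a DAG $G$, it generates

$$X_j=f_j(X_{\mathrm{pa}(j)})+\sigma_jZ_j,\qquad f_j(u)=\sum_{k=1}^Jc_{jk}\cos(\omega_{jk}^\top u+b_{jk}),\tag{1}$$

with $f_j=0$ at roots and independent standard Gaussian $Z_j$. The amplitudes $c_{jk}$ are $\mathcal N(0,2/J)$, the phases are uniform on the circle $\mathbb T$, and the $\sigma_j$ are uniform on $I$. The frequencies are $\omega_{jk}=\xi_{jk}/\ell_{jk}$, with $\xi_{jk}$ standard Gaussian and $\ell_{jk}\sim\lambda$. All draws are independent, except that we also allow one length scale shared by all features.

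With a shared length scale, this is the random Fourier generator of [S, Appendix G.1], with a general $\lambda$ and Gaussian noise whose scale is drawn from the prior. In both versions, a non-root mechanism has covariance kernel

$$k_\lambda(u)=\int e^{-|u|^2/(2\ell^2)}\,\lambda(d\ell).$$

This is the characteristic function of a frequency. Hence it is $C^\infty$ exactly when $\int\ell^{-m}d\lambda<\infty$ for every $m>0$. Log-normal and inverse-gamma laws qualify, as does any law bounded away from zero.

Call $\lambda$ *polynomial at zero* if, for some $m$, $\lambda([t/2,t])\ge t^m$ for all small $t$. Such kernels are not $C^\infty$. Examples are gamma laws, half-normal laws, and $\mathrm{Unif}(0,2)$. Another is $\ell^2\sim\mathrm{Gamma}(\nu,\text{rate }\nu)$, which gives the Matérn-$\nu$ kernel.

The dataset $X^{(n)}$ consists of $n$ independent draws from $P_0$. Call $P_0$ *regular* if it has a bounded Lebesgue density $p_0$ and finite moments of all orders. Writing $\eta$ for the parameters in (1), define as in [S]

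$$K_0(G)=\inf_\eta\mathrm{KL}(P_0\|P_{G,\eta}),\qquad K_0^\star=\min_GK_0(G),\qquad\mathcal E_0=\arg\min_GK_0(G).$$

For regular $P_0$, the divergence is finite and continuous in $\eta$, and the prior has full support. Thus every hypothesis of [S, Theorem 3.3] other than compactness holds.

### 3.2 When the KL Target Survives

**Theorem 3.1 (Kernel smoothness is necessary and sufficient).** *For the prior of Section 3.1, the following are equivalent.*

1. *The kernel $k_\lambda$ is infinitely differentiable.*
2. *For every regular $P_0$, $\Pi(\mathcal E_0\mid X^{(n)})\to1$ almost surely.*

*If they fail, some regular $P_0$ has $\liminf_n\Pi(\mathcal E_0\mid X^{(n)})=0$ almost surely.*

The prior's support does not depend on $\lambda$. No condition on the supported model family alone can therefore separate the two cases.

Let $G_0$ be the star with edges $1\to j$ for $j=2,\dots,d$.

**Theorem 3.2 (Reversal at arbitrarily small misspecification).** *Suppose that $J\ge3$ and $k_\lambda\notin C^\infty$. For every $\epsilon>0$, there is a regular $P_0$, generated by (1) on $G_0$ except for the law of $X_1$, such that*

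$$K_0^\star\le\epsilon,\qquad\mathcal E_0=\{G:G\supseteq G_0\},$$

*and the following holds. For some $a>0$ and some deterministic infinite set $N\subseteq\mathbb N$, almost surely,*

$$\Pi(\text{node 1 is a root}\mid X^{(n)})\le e^{-an}\quad\text{for all large }n\in N.\tag{2}$$

*If $\lambda$ is polynomial at zero, one can take $N=\mathbb N$.*

Node 1 is a root of every graph in $\mathcal E_0$. For $d=2$ and a Matérn kernel, $\mathcal E_0=\{1\to2\}$ while the posterior converges to $2\to1$. For these kernels, the misspecification cannot be reduced to zero.

**Proposition 3.3 (Correct specification).** *If $P_0$ is regular, $K_0^\star=0$, and $\int\ell^{-m}d\lambda<\infty$ for some $m>0$, then $\Pi(\mathcal E_0\mid X^{(n)})\to1$ almost surely.*

### 3.3 The Large-Sample Target Beyond the Boundary

Let $m_n(G)$ be the marginal likelihood, $\phi_\sigma$ the $\mathcal N(0,\sigma^2)$ density, and $d\theta$ the uniform probability on $\mathbb T$. For a parent set $S$, put

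$$V_j(S)=\sup_{f,\ \sigma\in I}\mathbb E\log\phi_\sigma(X_j-f(X_S)),\qquad\Lambda(G)=\sum_jV_j(\mathrm{pa}(j)),$$

where $f$ has the form (1), and $f=0$ if $S=\varnothing$. Then $K_0(G)=\mathbb E\log p_0-\Lambda(G)$, so $\mathcal E_0$ maximizes $\Lambda$. Set $W_j(0)=-\infty$, and for $p\ge1$ define

$$W_j(p)=\sup_{c\in\mathbb R,\ \sigma\in I}\frac1{s_p}\,\mathbb E\log\int\phi_\sigma(X_j-c\cos\theta)^{s_p}\,d\theta,\qquad s_p=\frac p{p+2\nu}.$$

**Theorem 3.4 (Exact graph score).** *Take $J=1$, independent length scales, and the Matérn-$\nu$ kernel. For every regular $P_0$ and every DAG $G$, almost surely,*

$$\frac1n\log m_n(G)\longrightarrow\sum_{j=1}^d\max\big\{V_j(\mathrm{pa}(j)),\ W_j(|\mathrm{pa}(j)|)\big\}.\tag{3}$$

*The posterior therefore concentrates on the maximizers of (3).*

The term $W_j$ depends only on the marginal law of $X_j$ and the *number* of its parents. It can reward parents that carry no information.

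**Corollary 3.5 (Complete graphs from independent variables).** *In the setting of Theorem 3.4, let $P_0=\mathcal N(0,L^2I_d)$. For all large $L$, the posterior concentrates almost surely on complete DAGs.*

### 3.4 From Pretraining to Causal Reversal

As in [S, Lemma C.1], let $\Pi^R$ condition each graph's prior on all amplitudes and frequencies having norm at most $R$.

**Corollary 3.6 (Truncation and pretraining).** *Let $J\ge3$, let $\lambda$ be polynomial at zero, and take $P_0$ from Theorem 3.2.*

*(a) There are $R_0,a>0$ such that every $\Pi^R$ with $R\ge R_0$ satisfies the hypotheses of [S, Theorem 3.3], with the same $\mathcal E_0$. Almost surely, there is an $n_0$ such that, for all $n\ge n_0$ and $R\ge R_0$,*

$$\Pi^R(\mathcal E_0\mid X^{(n)})\ \begin{cases}\le e^{-an}&\text{if }n\le a\log R,\\ \ge1-e^{-an}&\text{if }n\ge a^{-1}\log R.\end{cases}$$

*(b) Let $\widehat q_{M,n}$ be pretrained on $M$ tasks from $\Pi$, with the hypotheses and capacity sequence of [S, Theorem 3.2] for each $n$. For an independent test dataset and every $\epsilon'>0$,*

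$$\lim_{n\to\infty}\limsup_{M\to\infty}\Pr\Big(\mathbb E_{X^{(n)}\sim P_0^n}\,\widehat q_{M,n}(\mathcal E_0\mid X^{(n)})>\epsilon'\Big)=0.$$

Thus the limits $R\to\infty$ and $n\to\infty$ do not commute. Without truncation, the mass that [S, Theorem 3.7] sends to one can tend to zero.

## 4 CONSTRUCTION

Fix $0<\kappa\le\min\{\epsilon,1,\sigma_+^2-1\}$ and a large $L$, and put $\delta=\kappa/L^2$. Let $\zeta$, independent of the noise, equal $\pm1$ with probability $\delta/2$ each and $0$ otherwise. The distribution in Theorem 3.2 is

$$X_1=Z_1+L\zeta,\qquad X_j=f(X_1)+Z_j\quad(j\ge2),\qquad f(x)=\frac L2\sin^2\frac{\pi x}{2L}.\tag{4}$$

The function $f$ uses two features, one of frequency zero. The effect $X_2$ signals an outlier in $X_1$ but not its sign. Regressing $X_1$ on $X_2$ is therefore useless in the population.

On a finite sample, consider the backward mechanism $A(y)\cos(\omega y)$ with $A(y)=L\sin^2(\pi y/L)$. It uses three features:

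$$A(y)\cos\omega y=\tfrac L2\cos\omega y-\tfrac L4\cos\big((\omega+\tfrac{2\pi}L)y\big)-\tfrac L4\cos\big((\omega-\tfrac{2\pi}L)y\big).\tag{5}$$

The envelope $A$ is near $L$ at outliers and near zero elsewhere. A large frequency can then memorize the outliers' signs. Its log prior cost is $O(\delta\log L)$ per observation, which vanishes as $L\to\infty$. The likelihood gain does not vanish. Appendix C makes this comparison precise.

## 5 LIMITATIONS AND CONCLUSION

For the priors studied here, infinite differentiability of the kernel is the exact replacement for compactness. This does not contradict [S], whose theorem assumes compactness. Our failures use exponentially large frequencies, so they concern the exact posterior and the unlimited-pretraining limit. We make no claim about a finitely trained network or about exact Gaussian-process priors. The exact score is proved only for one feature, and failure at arbitrarily small misspecification only for three or more.

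## REFERENCES

[S] Anonymous. What do causal discovery foundation models learn? Submission to ICLR 2027.

N. Bariletto, B. Flores, and S. G. Walker. Posterior consistency in parametric models via a tighter notion of identifiability. arXiv:2504.11360, 2025.

A. Barron, M. J. Schervish, and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, 27, 1999.

R. H. Berk. Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.*, 37, 1966.

A. Chaudhuri, A. Bhattacharya, B. Sarkar, and Y. Ni. Consistent DAG selection for Bayesian causal discovery under model misspecification. arXiv:2508.00993, 2025.

P. De Blasi and S. G. Walker. Bayesian asymptotics with misspecified models. *Statistica Sinica*, 23, 2013.

R. G. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory*, 11, 1965.

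P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 66, 2007.

P. Grünwald and T. van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*, 12, 2017.

B. J. K. Kleijn and A. W. van der Vaart. Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.*, 34, 2006.

L. Lorch, S. Sussex, J. Rothfuss, A. Krause, and B. Schölkopf. Amortized inference for causal structure learning. *NeurIPS*, 2022.

F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.*, 5, 1994.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

C. Schultheiss and P. Bühlmann. On the pitfalls of Gaussian likelihood scoring for causal discovery. *J. Causal Inference*, 11, 2023.

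C. R. Shalizi. Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Statist.*, 3, 2009.

C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, 1959.

V. N. Vapnik. *The Nature of Statistical Learning Theory*. Springer, 1995.

S. G. Walker. New approaches to Bayesian consistency. *Ann. Statist.*, 32, 2004.

X. Zhu and N. Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110, 2025.

## A AUXILIARY RESULTS

Throughout, $P_0$ is regular, $\mathbb E_n$ denotes the sample average, and $C$ denotes a finite constant that may change. "Eventually" means almost surely for all large $n$.

**Lemma A.1 (Prior cost).** *Let $\eta_n$ be parameters for $G$, possibly data-dependent, with uniformly bounded amplitudes. Suppose that the joint frequency density is at least $e^{-\beta n-o(n)}$ within distance one of their frequencies. Then, almost surely,*

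$$n^{-1}\log m_n(G)\ge\mathbb E_n\log p_{G,\eta_n}-\beta-o(1).$$

*In particular, $\liminf n^{-1}\log m_n(G)\ge\Lambda(G)$. These statements also hold along subsequences, and node by node when length scales are independent.*

*Proof.* For bounded amplitudes, $|\nabla_\eta\log p_{G,\eta}(x)|\le C(1+|x|)^2$, uniformly in the frequencies. Moving $\eta_n$ by at most $1/n$ thus changes the total log-likelihood by $O(1)$ almost surely. This neighborhood has prior mass at least $e^{-\beta n-o(n)}$, and integrating over it gives the first claim.

The frequency density is a Gaussian mixture, so it is bounded below on bounded sets. Taking $\eta_n$ constant and nearly optimal gives the second claim. □

**Lemma A.2 (Low frequencies do not overfit).** *For every $\epsilon>0$, there is an $r>0$ such that, eventually,*

$$\mathbb E_n\log\phi_\sigma(X_j-f(X_S))\le V_j(S)+\epsilon$$

*for all $j$, $S$, $\sigma\in I$, and all $f$ whose amplitudes and frequencies have norm at most $e^{rn}$.*

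*Proof.* Write $(U,Y)=(X_S,X_j)$, $p=|S|$, and $v=\inf_f\mathbb E(Y-f(U))^2$. Then $V_j(S)=\Psi(v)$, where

$$\Psi(v)=\max_{\sigma\in I}\big\{-\log(\sqrt{2\pi}\,\sigma)-v/(2\sigma^2)\big\}$$

is continuous and strictly decreasing. It suffices to bound the empirical squared error below by $v-3\tau$, for any given $\tau>0$. For $p=0$ this is the strong law, so let $p\ge1$.

*Truncating the loss.* Put $e_{f,T}=\min\{(Y-f(U))^2,T\}$. Choose $B$ with $B^2\ge4(v+1)$ and $\Pr(|U|\le B,|Y|\le B)\ge3/4$. Suppose that $T\ge B^2$ and $\mathbb Ee_{f,T}\le v+1$. By Markov's inequality, the set

$$E=\{u:|u|\le B,\ |f(u)|\le2B\}$$

has probability at least $1/2$. Since $U$ has a density, the Lebesgue measure of $E$ is bounded below independently of $f$ and $T$. By polar coordinates about any $x$, some segment of length $|x|+B$ starting at $x$ meets $E$ in length at least $C^{-1}(|x|+B)^{1-p}$.

We use the Turán–Nazarov inequality (Nazarov, 1994). If $q(t)=\sum_{k=1}^ma_ke^{i\alpha_kt}$ with real $\alpha_k$, and $E'$ is a subset of positive measure of an interval $I'$, then

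$$\sup_{I'}|q|\le(C|I'|/|E'|)^{m-1}\sup_{E'}|q|$$

with an absolute constant $C$. Applied on the segment with $m\le2J$, it gives $|f(x)|\le F(x):=C(1+|x|)^{p(2J-1)}$, uniformly in $f$ and $T$. Hence

$$\mathbb Ee_{f,T}\ge v-\mathbb E\big((|Y|+F(U))^2-T\big)_+.$$

All moments are finite, so we can fix $T$ with $\mathbb Ee_{f,T}\ge v-\tau$ for every $f$.

*Uniformity.* The allowed parameters of $f$ have an $e^{-2rn}$-net of size at most $Ce^{3J(p+2)rn}$. Choose $r$ with $3J(p+2)r<2\tau^2/T^2$. By Hoeffding's inequality and Borel–Cantelli, eventually $\mathbb E_ne_{f,T}\ge v-2\tau$ throughout the net. Moving to the net changes $f(u)$ by at most $Ce^{-rn}(1+|u|)$, and the truncated loss is $2\sqrt T$-Lipschitz. The bound $v-3\tau$ follows. □

For $s>0$ and a function $g(u,y,\theta)$, define

$$\Gamma_s(g)=\frac1s\,\mathbb E\log\int e^{s\,g(U,Y,\theta)}\,d\theta.$$

**Lemma A.3 (Frequencies as a random code).** *Let $(U,Y)$ have a density on $\mathbb R^p\times\mathbb R$, with $p\ge1$. Let $g$ be continuous with $\mathbb E\sup_\theta|g(U,Y,\theta)|<\infty$. For all $s,\epsilon>0$, there is an $r>0$ such that, eventually,*

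$$\sup_{|\omega|\le e^{rn}}\mathbb E_n\,g(U,Y,\omega^\top U)\ge\Gamma_s(g)+\frac{pr}s-\epsilon.$$

*Proof. Discretization.* Replacing $g$ by $g'$ changes the two sides by at most the sample and population means of $\sup_\theta|g-g'|$. We may therefore assume that $g$ vanishes outside a bounded set and is constant on each product of a grid cube with one of $q$ equal arcs.

Refine the grid to side $h$ and average the density over each cube. This preserves $\Gamma_s(g)$, and the averaged law converges to the original in total variation as $h\to0$. Couple the two laws maximally, independently across observations. By the strong law, the left side changes by an arbitrarily small amount. We may thus also assume that the density is constant on cubes.

Let $w_i$ be the cube containing observation $i$, and put $T_i=U_i/h\bmod1$. The $T_i$ are independent, uniform on $[0,1)^p$, and independent of $(w_i)$. Condition on $(w_i)$, and write $g(w,a)$ for the value on cube $w$ and arc $a\in\{1,\dots,q\}$.

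*Good words.* Let $\rho(a\mid w)\propto e^{sg(w,a)}$, and define the population averages

$$\gamma=\mathbb E\sum_a\rho(a\mid w)g(w,a),\qquad D=\mathbb E\sum_a\rho(a\mid w)\log\big(q\rho(a\mid w)\big)\ge0.$$

Then $\gamma=\Gamma_s(g)+D/s$. Fix $\tau>0$. Call a word $(a_1,\dots,a_n)$ *good* if

$$\sum_ig(w_i,a_i)\ge n(\gamma-\tau),\qquad\sum_i\log\big(q\rho(a_i\mid w_i)\big)\le n(D+\tau).$$

By the strong law for $(w_i)$ and Chebyshev's inequality, good words eventually have probability at least $1/2$ under $\prod_i\rho(\cdot\mid w_i)$. By the second condition, their uniform probability $\pi_n$ is then at least $\frac12e^{-n(D+\tau)}$.

*The code.* Put $R=e^{n(D+3\tau)/p}$. Let $\mathcal K$ contain the vectors in $\mathbb Z^p$ whose coordinates are primes in $[R,2R]$. By the prime number theorem, $|\mathcal K|\ge e^{n(D+2\tau)}$ for large $n$. For $k\in\mathcal K$, let $a(k)$ list the arcs containing $2\pi k^\top T_i$, $i\le n$. This word is uniformly distributed.

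Distinct $k,k'$ have distinct primes $b,b'$ in some coordinate. For arcs $A,A'$ of length $1/q$ in $\mathbb R/\mathbb Z$, Parseval's identity and $|\widehat{\mathbf 1}_A(m)|\le1/(\pi|m|)$ give

$$\int_0^1\mathbf 1_A(bt)\mathbf 1_{A'}(b't)\,dt=\sum_{m\in\mathbb Z}\widehat{\mathbf 1}_A(mb')\,\widehat{\mathbf 1}_{A'}(-mb)\le q^{-2}+R^{-2}.$$

Conditioning on the other coordinates of $T_i$ only translates the arcs. Thus $a(k)$ and $a(k')$ are both good with probability at most $\pi_n^2(1+q^2/R^2)^n$. Chebyshev's inequality for the number of good codewords yields

$$\Pr(\text{no }a(k)\text{ is good})\le2e^{-n\tau}+(1+q^2/R^2)^n-1.$$

This is summable, so a good codeword exists eventually.

For that $k$, take $\omega=2\pi k/h$, so that $\omega^\top U_i\equiv2\pi k^\top T_i\pmod{2\pi}$. With $r=(D+4\tau)/p$, we have $|\omega|\le e^{rn}$ for large $n$. Its score is at least

$$\gamma-\tau=\Gamma_s(g)+pr/s-\tau(1+4/s).$$

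Taking $\tau$ small completes the proof. □

## B PROOFS OF THE CONCENTRATION RESULTS

Fix $G\notin\mathcal E_0$ and $\epsilon>0$ with $\Lambda(G)+d\epsilon<\max\Lambda$. Take $r$ from Lemma A.2. Let $\mathcal B_n$ be the set of parameters with some amplitude or frequency of norm above $e^{rn}$. Its complement eventually contributes at most $e^{n(\Lambda(G)+d\epsilon)}$ to $m_n(G)$. By Lemma A.1, it suffices to show that the contribution of $\mathcal B_n$ also has exponent below $\max\Lambda$.

*Proof of Theorem 3.1, sufficiency.* All frequency and amplitude moments are finite, so $\Pi(\mathcal B_n\mid G)\le C_me^{-mrn}$ for every $m$. The likelihood is at most $(2\pi\sigma_-^2)^{-nd/2}$. Taking $m$ large proves the claim. □

*Proof of Proposition 3.3.* The same prior bound holds for the given $m$. The contribution of $\mathcal B_n$, divided by the true likelihood, has expectation at most $\Pi(\mathcal B_n\mid G)$. By Markov's inequality and Borel–Cantelli, this ratio is eventually at most $e^{-mrn/2}$. The true likelihood has exponent $\mathbb E\log p_0$, which equals $\max\Lambda$ because $K_0^\star=0$. □

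## C PROOFS OF THE REVERSAL RESULTS

### C.1 Even Mechanisms on a Star

Put $v_*=\Psi(1)=-\frac12\log(2\pi e)$.

**Lemma C.1.** *Let $X_1$ have a symmetric, positive, bounded density with all moments finite. Let $f$ be even, nonconstant, and of the form (1), and let $X_j=f(X_1)+Z_j$ for $j\ge2$. Then $P_0$ is regular,*

$$\mathcal E_0=\{G:G\supseteq G_0\},\qquad\Lambda(G_0)=V_1(\varnothing)+(d-1)v_*,$$

*and $\limsup n^{-1}\log m_n(G)\le\Lambda(G_0)$ almost surely whenever node 1 is a root of $G$.*

*Proof.* Regularity is immediate because $f$ is bounded. Symmetry gives $\mathbb E[X_1\mid X_2,\dots,X_d]=0$, so $V_1(S)=V_1(\varnothing)$ for every $S$. For $j\ge2$ and any candidate mechanism $\tilde f$,

$$\mathbb E(X_j-\tilde f(X_S))^2=1+\mathbb E(f(X_1)-\tilde f(X_S))^2.$$

The infimum is one if $1\in S$. Otherwise it is at least $1+\mathbb E\,\mathrm{Var}(f(X_1)\mid X_S)$, which exceeds one because the joint density is positive. This proves both identities.

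If node 1 is a root, its factor in $m_n(G)$ has exponent at most $V_1(\varnothing)$. The remaining factor is a probability density for the other data columns given the first. Its ratio to the true conditional density has mean one, and so is eventually at most $n^2$. The true conditional density has exponent $(d-1)v_*$. □

### C.2 A Criterion for Reversal

**Lemma C.2.** *If $k_\lambda\notin C^\infty$, there is an $s>0$, depending only on the prior, with the following property. Take $P_0$ as in Lemma C.1. Suppose that $A(y)\cos(\omega y)$ has the form (1), with amplitudes $O(1)$ and frequencies of size at most $|\omega|+O(1)$, uniformly in $\omega$. Put $(U,Y)=(X_2,X_1)$ and $g_A(u,y,\theta)=\log\phi_1(y-A(u)\cos\theta)$. If*

$$\Gamma_s(g_A)-\tfrac12\mathbb Ef(X_1)^2>V_1(\varnothing),\tag{6}$$

*then (2) holds, with $N=\mathbb N$ when $\lambda$ is polynomial at zero.*

*Proof.* For some $m>1$ we have $\int\ell^{-(m-1)}d\lambda=\infty$. Summing over dyadic intervals shows that $\lambda([t/2,t])\ge t^m$ for arbitrarily small $t$. Call such $t$ admissible. If $\lambda$ is polynomial at zero, choose $m$ so that all small $t$ are admissible.

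Given $\ell\in[t/2,t]$, a frequency in $\mathbb R^p$ has density at least $e^{-2}(t/(2\sqrt{2\pi}))^p$ on $|\omega|\le2/t$. Hence there is a $B$, depending only on $d,J,m$, such that for small admissible $t$ the joint frequency density is at least $t^B$ wherever all frequency norms are at most $2/t$. This holds for shared and for independent length scales. Set $s=1/B$.

Apply Lemma A.3 to $g_A$ with $p=1$ and with $\epsilon$ smaller than the gap in (6). It gives $r>0$ and frequencies $\omega_n$. Let $N$ contain those $n$ for which $[e^{-r(n+1)},e^{-rn}]$ contains an admissible $t$. This set is infinite, and it contains all large $n$ in the polynomial case. For large $n\in N$, the joint density is at least $e^{-Br(n+1)}$ wherever all frequency norms are at most $2e^{rn}$.

Let $H$ be $G_0$ with the edge $1\to2$ reversed. Give every node unit noise scale, give node 1 the mechanism $A(y)\cos(\omega_ny)$, and give nodes $j\ge3$ their true mechanisms. The root, node 2, has expected log-likelihood $v_*-\frac12\mathbb Ef(X_1)^2$. In Lemma A.1, the prior cost $Br$ cancels the term $r/s$ from Lemma A.3. Therefore

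$$\liminf_{n\in N}\frac1n\log m_n(H)\ge\Gamma_s(g_A)-\epsilon-\tfrac12\mathbb Ef(X_1)^2+(d-1)v_*>\Lambda(G_0).$$

Comparison with the upper bound in Lemma C.1 proves (2). □

### C.3 Proof of Theorem 3.2

The distribution (4) satisfies Lemma C.1. Since $\mathbb EX_1^2=1+\kappa\le\sigma_+^2$ and $\kappa\le1$,

$$V_1(\varnothing)=v_*-\tfrac12\log(1+\kappa)\le v_*-\kappa/4.$$

Adding an independent variable cannot decrease differential entropy $\mathrm h$, so $\mathrm h(X_1)\ge\mathrm h(Z_1)=-v_*$. Only the root is misspecified, and hence

$$K_0^\star=-\mathrm h(X_1)-V_1(\varnothing)\le\tfrac12\log(1+\kappa)\le\epsilon.$$

It remains to verify (6) for the envelope in (5). For each value of $\zeta$,

$$\Big|f(X_1)-\frac L2|\zeta|\Big|=\frac L2\sin^2\frac{\pi Z_1}{2L}\le\frac{\pi^2Z_1^2}{8L}.$$

Thus $\mathbb Ef(X_1)^2\to\kappa/4$ as $L\to\infty$. Similarly,

$$\Delta:=\big|A(X_2)-L|\zeta|\big|=L\sin^2\frac{\pi(X_2-L|\zeta|/2)}L\le\frac{\pi^2}L\Big(|Z_2|+\frac{\pi^2Z_1^2}{8L}\Big)^2,$$

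so $\mathbb E\Delta^2\to0$.

When $\zeta=0$, the bound $|X_1-A(X_2)\cos\theta|\le|Z_1|+\Delta+1/L$ holds for every $\theta$. When $\zeta=\pm1$, it holds within $1/L$ of the angle where $\cos\theta=\zeta$, an arc of probability $1/(\pi L)$. Consequently,

$$\Gamma_s(g_A)\ge-\tfrac12\log(2\pi)-\tfrac12\mathbb E(|Z_1|+\Delta+1/L)^2-\frac{\kappa\log(\pi L)}{sL^2}.$$

The right side tends to $v_*$, because $s$ does not depend on $L$. The left side of (6) therefore has lower limit at least $v_*-\kappa/8>V_1(\varnothing)$. Lemma C.2 applies for large $L$. □

### C.4 Proof of Theorem 3.1, Necessity

For any $J\ge1$, take $X_1\sim\mathcal N(0,L^2)$, $f=\cos$, and $A\equiv L^2$. Given $x$, choose $\theta_x$ so that $L^2\cos\theta_x$ is nearest to $x$. For $|\theta-\theta_x|\le L^{-2}$,

$$|x-L^2\cos\theta|\le1+(|x|-L^2)_+\le1+x^2/L^2.$$

Hence, with $C$ independent of $L$,

$$\Gamma_s(g_A)\ge-C-s^{-1}\log(\pi L^2),\qquad V_1(\varnothing)\le C-L^2/(2\sigma_+^2).\tag{7}$$

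Since $\mathbb Ef(X_1)^2\le1$, condition (6) holds for large $L$. Node 1 is a root of every graph in $\mathcal E_0$, so $\liminf_n\Pi(\mathcal E_0\mid X^{(n)})=0$ almost surely. □

### C.5 Proof of Corollary 3.6

(a) Choose $R_0$ to exceed by one the norms of all fixed amplitudes and frequencies in (4) and (5). Truncation retains an optimal parameter for every $G\supseteq G_0$ and cannot improve another graph, so $\mathcal E_0$ is unchanged. The truncated parameter set is compact, and Scheffé's lemma gives Hellinger continuity. The other hypotheses follow from continuity of KL divergence and full support on the truncated set.

The normalizing constants of $\Pi^R$ are bounded below uniformly in $R\ge R_0$. If $R\ge2e^{rn}$, with $r$ from the proof of Lemma C.2, the neighborhood used for $H$ survives truncation. The upper bound of Lemma C.1 also persists. This gives the first inequality.

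Now take $r'$ from Lemma A.2, with tolerance less than $1/d$ times the smallest positive KL gap. If $R\le e^{r'n}$, that lemma bounds the exponents of all graphs outside $\mathcal E_0$ strictly below $\Lambda(G_0)$. Lemma A.1 at the fixed optimal parameter of $G_0$ then gives the second inequality. All these bounds are uniform in $R$, so one small $a$ serves for both.

(b) All model densities are positive, so $P_0^n$ is absolutely continuous with respect to the pretraining dataset law. For fixed $n$, [S, Appendix D] shows from this fact and [S, Theorem 3.2] that

$$\mathbb E_{P_0^n}\,\widehat q_{M,n}(\mathcal E_0\mid X^{(n)})\longrightarrow\mathbb E_{P_0^n}\,\Pi(\mathcal E_0\mid X^{(n)})$$

in probability as $M\to\infty$. That step does not use compactness. The limit tends to zero as $n\to\infty$, by (2) and bounded convergence. □

## D PROOFS FOR THE EXACT GRAPH SCORE

### D.1 Proof of Theorem 3.4

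The marginal likelihood factorizes over nodes, and Lemmas A.1 and A.2 handle roots. Fix a node $Y=X_j$ with parent vector $U\in\mathbb R^p$, $p\ge1$. Abbreviate $V=V_j(\mathrm{pa}(j))$, $W=W_j(p)$, and $s=s_p$. The frequency density is proportional to $(2\nu+|\omega|^2)^{-\nu-p/2}$, and so is comparable to $(1+|\omega|)^{-p/s}$.

*Lower bound.* Lemma A.1 gives exponent at least $V$. For fixed $c,\sigma$, apply Lemma A.3 to $g=\log\phi_\sigma(y-c\cos\theta)$. The prior cost in Lemma A.1 is $pr/s$, so the exponent is at least $\Gamma_s(g)-\epsilon$. A sequence of nearly optimal $(c,\sigma)$, with $\epsilon\to0$, gives $W$.

*Upper bound.* Fix $\epsilon>0$ and take $r$ from Lemma A.2. Parameters with $|c|,|\omega|\le e^{rn}$ contribute exponent at most $V+\epsilon$. Those with $|c|>e^{rn}$ have superexponentially small prior mass and are negligible. It remains to treat $|\omega|>e^{rn}$.

Fix $(c_0,\sigma_0)$ in the compact space $[-\infty,\infty]\times I$, with a decreasing neighborhood base $(O_k)$. Define

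$$g_k(u,y,\theta)=\max\Big\{-k,\ \sup\big[\log\phi_\sigma(y-c\cos\theta')-(k|\theta'-\theta|-1-|u|)_+\big]\Big\}.$$

The supremum is over $\theta'\in\mathbb T$ and $(c,\sigma)\in O_k$ with $c$ finite, and $|\theta'-\theta|$ is circular distance. Each $g_k$ is bounded, measurable, and $k$-Lipschitz in $\theta$. If $c_0$ is finite, $g_k$ decreases to $\log\phi_{\sigma_0}(y-c_0\cos\theta)$. Otherwise it decreases to $-\infty$ wherever $\cos\theta\ne0$.

Take $t_k\downarrow s$ in $(s,1)$. Power means increase with their order, so monotone convergence gives $\lim_k\Gamma_{t_k}(g_k)\le W$. Fix $k$ with $\Gamma_{t_k}(g_k)\le W+\epsilon$, and write

$$t=t_k,\qquad g=g_k,\qquad\psi(u,y)=\frac1t\log\int e^{tg}\,d\theta,\qquad F=e^{t(g-\psi)}.$$

The function $F$ is bounded, uniformly Lipschitz in $\theta$, and has $\theta$-mean one. Its Fejér means in $\theta$ therefore approximate it uniformly. Since $U$ has a density, the Riemann–Lebesgue lemma applies to each nonconstant mode and gives

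$$\sup_b\big|\mathbb EF(U,Y,\omega^\top U+b)-1\big|\longrightarrow0\qquad(|\omega|\to\infty).\tag{8}$$

Partition the space of $(\omega,b)$ into congruent cubes $Q$ of diameter at most $1/k$, with centers $(\omega_Q,b_Q)$ and prior masses $\pi_Q$. Because $t>s$, we have $\sum_Q\pi_Q^t<\infty$. On $O_k\times Q$, the log-likelihood of $(u,y)$ is at most $g(u,y,\omega_Q^\top u+b_Q)$. Hence the parameters with $(c,\sigma)\in O_k$ and $|\omega|>e^{rn}$ contribute at most $e^{n\mathbb E_n\psi}\,\Xi_n$, where

$$\Xi_n=\sum_Q\pi_Q\prod_{i=1}^nF(U_i,Y_i,\omega_Q^\top U_i+b_Q)^{1/t}$$

and the sum is over cubes meeting $\{|\omega|>e^{rn}\}$.

Subadditivity of $x\mapsto x^t$ and (8) give $\mathbb E\,\Xi_n^t\le Ce^{t\epsilon n}$ for large $n$. By Markov's inequality and Borel–Cantelli, eventually $\Xi_n\le e^{2\epsilon n}$. Also $\mathbb E_n\psi\to\Gamma_t(g)\le W+\epsilon$. This contribution thus has exponent at most $W+3\epsilon$.

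Finitely many such neighborhoods cover $[-\infty,\infty]\times I$. Letting $\epsilon\to0$ proves (3). □

### D.2 Proof of Corollary 3.5

The variables are independent and centered, so $V_j(S)=V_j(\varnothing)$ for every $S$. By (7), $W_j(1)>V_j(\varnothing)$ for large $L$, and monotonicity of power means gives $W_j(p)\ge W_j(1)$.

The objective defining $W_j(p)$ is continuous and tends to $-\infty$ as $|c|\to\infty$. At $c=0$ it is at most $V_j(\varnothing)$. Its maximum is therefore attained at some $c\ne0$, where the integrand is nonconstant in $\theta$. Strict monotonicity of power means then gives $W_j(p+1)>W_j(p)$.

Adding an edge thus strictly increases (3). Every incomplete DAG admits an additional edge, so all maximizers are complete. □
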